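# THE NOISE THAT AN $\ell_p$ CRITERION CAN TOLERATE: SHARP RECOVERY MARGINS FOR LARGE DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse representation of a noisy signal is commonly sought by minimizing the $\ell_1$ norm under a bound $\rho$ on the $\ell_p$ norm of the reconstruction error. We ask how large worst-case noise may be, relative to $\rho$, if the support and signs of every $k$-sparse vector are to be recovered at high signal to noise ratio. For every finite $p\ge1$ and sufficiently many atoms, we determine the best ratio over all dictionaries, up to a factor depending on $p$. It is $k^{-(p+1)/(2p^2)}$ below the golden ratio, $k^{-1/2}$ between the golden ratio and 2, and $k^{-1/p}$ beyond. A logarithmic factor appears at the golden ratio itself. Up to that exponent, the number of atoms required by the impossibility proof is not explicit. We also find the best order over all norms, for dictionaries with between $n^{3/2}$ and polynomially many atoms in dimension $n$ and for $k$ up to a small multiple of $n/\log n$.

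## 1. INTRODUCTION

We consider a signal built from a few columns $a_j$ of an $(n,m)$-matrix $A$, the dictionary, and observed in additive noise. Its coefficient vector $x_o$ is estimated from the observation $b$ by solving

$$\min_x\|x\|_1\quad\text{subject to}\quad\|Ax-b\|_p\le\rho. \tag{Opt$_p$}$$

We say that $x_o$ is *recovered* if every optimum has the support and the signs of $x_o$. Fuchs [1] gave a recovery condition for each $p\ge1$, in the absence of noise and for small $\rho$. He proposed it as the condition for high signal to noise ratio and showed by an example that the outcome depends on $p$.

To use such a condition one must know how small the noise has to be compared with $\rho$. For $1\le k<m$ and $0<\theta<1$, we say that $A$ has **margin $\theta$ at order $k$** if the following holds. For every $x_o$ with at most $k$ non-zero entries and every $e$ with $\|e\|_p\le\theta$, the vector $x_o$ is recovered from

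$$b=Ax_o+\rho e$$

for all sufficiently small $\rho>0$. The same definition applies to any norm on the residual.

Let $1/p+1/q=1$ and $\varphi=(1+\sqrt5)/2$. For $k\ge2$ put

$$\Theta_p(k)=\begin{cases}k^{-(p+1)/(2p^2)}&1\le p<\varphi,\\ k^{-1/2}(\log k)^{-1/q}&p=\varphi,\\ k^{-1/2}&\varphi<p\le2,\\ k^{-1/p}&2<p<\infty.\end{cases}$$

We show that a margin of order $\Theta_p(k)$ is attained with a number of rows polynomial in $k$ and logarithmic in $m$ (Theorem 1). No dictionary with sufficiently many columns has a margin of larger order, whatever its number of rows and the scaling of its columns (Theorem 2). For $p>\varphi$, it is enough to have $k+1$ columns. Theorem 3 treats arbitrary norms.

The golden ratio arises as follows. The dual certificate is obtained by applying

$$\psi(t)=|t|^{p-1}\operatorname{sign}(t)$$

to the residual. For $1<p<2$, noise is most harmful where the residual is small, since $\psi'$ is singular at zero. This singularity is $q$-integrable exactly when $p^2>p+1$. The main work is to show that no large dictionary escapes it.

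Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. The $\varepsilon_i$ are independent uniform signs.

## 2. PROBLEM FORMULATION

### 2.1. Previous results

For $p=2$, support recovery under bounded noise was studied in [2, 3, 4]. A tolerance exceeding the noise level by a factor of order $\sqrt k$ already appears in [3], so we do not claim that rate as new.

The closest work for other norms is that of Degraux, Peyré, Fadili and Jacques [5]. For $p\in\{1,2,\infty\}$ and under an injectivity assumption, they prove stability of an extended support when the noise is below a fraction of $\rho$. This fraction depends on the dictionary and the certificate, and its best possible value is not determined.

The results of [6, 7] on (Opt$_p$) bound the estimation error rather than identify the support. In [8], a quadratic number of measurements is shown to be necessary for variable selection under worst-case noise. That result covers all algorithms, for Gaussian matrices and noise measured by $\|A^Te\|_\infty$. Ours concern the convex program itself and cover arbitrary matrices.

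### 2.2. Optimality conditions

In this subsection $\|\cdot\|$ is any norm. For $\sigma\in\{0,\pm1\}^m$ with support $S$, consider

$$\max_z\ g_\sigma(z)=\sigma^Tz-\sum_{j\notin S}|z_j|\quad\text{subject to}\quad\|e+Az\|\le1. \tag{R}$$

**Lemma 1.** $A$ has margin $\theta$ at order $k$ if and only if, whenever $1\le|S|\le k$ and $\|e\|\le\theta$, problem (R) has a maximizer and all its maximizers vanish outside $S$. Any $k+1$ columns are then independent.

*Proof.* Let $\sigma=\operatorname{sign}(x_o)$ and $x=x_o-\rho z$. The constraint on $x$ becomes that of (R), and

$$\|x\|_1\ge\|x_o\|_1-\rho g_\sigma(z), \tag{1}$$

with equality if $x$ has the signs $\sigma$ on $S$.

If $x_o$ is recovered, an optimum gives a local, hence global, maximizer $z^*$ of the concave problem (R), and $z^*$ vanishes outside $S$. If another maximizer did not, the points near $z^*$ on the segment joining the two would give optima with the wrong support.

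Conversely, assume the condition on (R). Let $Ah=0$ with $h$ supported in a set $T$ of size $k+1$. Choose $j\in T$ with $|h_j|$ smallest, let $S=T\setminus\{j\}$, and choose signs with $\sigma_ih_i=|h_i|$ on $S$. Adding $h$ to a maximizer changes its value by $g_\sigma(h)\ge0$. Hence $g_\sigma(h)=0$ and $h_j=0$, so $h=0$.

The maximizers of (R) are therefore bounded, uniformly in $e$. For small $\rho$ they give vectors $x$ with sign $\sigma$, and by (1) these are all the optima. The case $x_o=0$ is immediate. $\square$

In particular, margins are inherited by subdictionaries.

**Lemma 2.** Let $A$ have margin $\theta$ at order $k$ and let $2\le|T|\le k+1$. For $j\in T$, let $\Delta_j$ be the distance from $a_j$ to the span of the other columns in $T$. For $\sigma\in\{\pm1\}^T$, every maximizer of $\sigma^Tz$ over $\{z\in\mathbb R^T:\|Az\|\le1\}$ satisfies $\sigma_jz_j\ge\theta/\Delta_j$ for all $j\in T$. Moreover,

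$$\Big\|\sum_{j\in T}t_ja_j\Big\|\le1\quad\text{whenever all }|t_j|\le\theta/\Delta_j. \tag{2}$$

*Proof.* Fix $j$ and choose $y\in\mathbb R^T$ with $y_j=\sigma_j\theta/\Delta_j$ and $\|Ay\|=\theta$. Let $z^*$ solve (R) for $e=Ay$ and the signs $\sigma$ on $S=T\setminus\{j\}$. If $z$ is a maximizer as in the statement, then $\sigma^Tz\ge\sigma^T(y+z^*)$.

Suppose that $\sigma_jz_j<\theta/\Delta_j$. Then $z-y$ is feasible in (R), has value $\sigma^T(z-y)\ge\sigma^Tz^*$, and has a non-zero $j$-th entry. This contradicts Lemma 1.

Taking $\sigma$ to agree with the signs of a direction $d$, we see that the support function of $\{z\in\mathbb R^T:\|Az\|\le1\}$ at $d$ is at least $\sum_j|d_j|\theta/\Delta_j$. This gives (2). $\square$

Put $\hat a_j=a_j/\|a_j\|$. By (2), $\theta\|a_j\|\le\Delta_j\le\|a_j\|$, and therefore

$$\Big\|\sum_{j\in T}\pm\hat a_j\Big\|\le\frac1\theta,\qquad\Big\|\sum_{j\in T}t_j\hat a_j\Big\|\ge\theta\max_j|t_j|. \tag{3}$$

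The next lemma is the dual certificate argument of [1], with noise.

**Lemma 3.** Suppose that any $k$ columns are independent. Suppose also that

$$|a_j^Tu|\,\|z\|_1<1-\theta \tag{4}$$

whenever $z$ has at most $k$ non-zero entries, $z_j=0$, $\|e\|\le\theta$, $\|e+Az\|=1$, and $u$ is a sub-gradient of the norm at $e+Az$. Then $A$ has margin $\theta$ at order $k$.

*Proof.* Let $z$ solve (R) among the vectors supported in $S$. By the optimality conditions, the constraint is active and some sub-gradient $u$ satisfies $a_i^Tu=\tau\sigma_i$ on $S$, with $\tau>0$. Since $\tau\sigma^Tz=1-u^Te\ge1-\theta$, condition (4) gives $|a_j^Tu|<\tau$ outside $S$. Every feasible $z'$ thus satisfies

$$\tau g_\sigma(z')\le u^TAz'\le1-u^Te=\tau g_\sigma(z).$$

The first inequality is strict unless $z'$ vanishes outside $S$, so Lemma 1 applies. $\square$

For the $\ell_p$ norm, $u=\psi(e+Az)$ entrywise. When $p=1$, a zero entry of the residual may be given any value in $[-1,1]$.

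## 3. DICTIONARIES THAT ATTAIN THE MARGIN

**Theorem 1.** Let $1\le p<\infty$ and $2\le k<m$. There is a dictionary with $m$ columns and margin $c\,\Theta_p(k)$ at order $k$ for (Opt$_p$). It has at most $Ck^2\log m$ rows if $p\le2$, and at most $Ck^{2p}\log m$ rows if $p>2$.

*Proof for $p>2$.* Put $\eta=(20k)^{-p}$ and $D=\lceil13\eta^{-1}\log m\rceil$. Let $B_1,\dots,B_m$ be the graphs of independent random maps from a set of size $D$ to a set of size $\lceil2/\eta\rceil$. By Chernoff's bound, $|B_i\cap B_j|>\eta D$ has probability at most $\exp(-\eta D/6)$. We can therefore fix graphs with all pairwise intersections at most $\eta D$.

Take $a_j=D^{-1/p}\mathbf 1_{B_j}$ and $\theta=k^{-1/p}/10$. For $k$-sparse $z$ we have $\|Az\|_p^p\ge(1-k\eta)\|z\|_p^p$. In the setting of Lemma 3 this gives $\|z\|_p\le2$, so $\|z\|_1\le2k^{1/q}$. Hölder's inequality on $B_j$ yields

$$|a_j^Tu|\le(\theta+\eta^{1/p}\|z\|_1)^{p-1}\le k^{-1/q}/5,$$

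and (4) holds.

*Proof for $p\le2$.* Let the rows of $A$ be independent copies of $n^{-1/p}\xi^T$, with $\xi$ uniform on $[-1,1]^m$. Write $E_n$ and $P_n$ for averages and proportions over the rows. For a small constant $\gamma>0$, put

$$\delta=(\gamma/\sqrt k)^{1/p},\qquad\psi_\delta(t)=t\max(|t|,\delta)^{p-2}.$$

For non-zero $k$-sparse $z$, let $X=\xi^Tz/\|z\|_2$. We claim that with $n=\lceil C_\gamma k^2\log m\rceil$ the rows can be chosen so that

$$|E_n\xi_j\psi_\delta(X)|\le\gamma/\sqrt k,\qquad P_n(|X|\le y)\le C_1y\quad(y\ge\delta), \tag{5}$$

for all such $z$ and all $j$ with $z_j=0$. Here $C_1$ is absolute.

For fixed $z$ and $j$, the variable $\xi_j\psi_\delta(X)$ is centered and bounded by $1+|X|$, so it is sub-Gaussian with an absolute constant. The density of $X$ is at most $1/\sqrt2$ by [9], and $\delta\ge\gamma/\sqrt k$. By Hoeffding's inequality, each of the bounds

$$|E_n\xi_j\psi_\delta(X)|\le\gamma/(2\sqrt k),\qquad P_n(|X|\le y)\le3y\quad(y=2^l\delta\le4,\ l\ge0)$$

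fails with probability at most $2\exp(-c\gamma^2n/k)$.

Impose these bounds on a net of mesh $\gamma^2/(2k^{3/2})$ in the unit sphere of each support. The logarithm of the number of conditions is $O_\gamma(k\log m)$, so a union bound applies. Moving to the net changes $X$ by at most $\gamma^2/(2k)\le\delta$ on each row, and $\psi_\delta$ is $(\sqrt k/\gamma)$-Lipschitz. This proves (5).

For small $\gamma$, taking $y=1/(2C_1)$ in (5) gives $\|Az\|_p\ge c\|z\|_2$. Thus any $k$ columns are independent, and $\zeta=\|z\|_2\le C$ in the setting of Lemma 3.

For all real $t,y$ we have

$$|\psi(t+y)-\psi_\delta(t)|\le C|y|(|t|+\delta)^{p-2}+C\delta^{p-1}\mathbf 1_{\{|t|\le\delta\}}.$$

Indeed, if $|y|\ge(|t|+\delta)/4$, the left side is at most $C|y|^{p-1}$. Otherwise it is at most $C\delta^{p-1}$ when $|t|\le\delta$, and the mean value theorem applies when $|t|>\delta$. For $p=1$ this holds with any $\psi(0)\in[-1,1]$.

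Write $e=n^{-1/p}\zeta Y$, so that $(E_n|Y|^p)^{1/p}\le\theta/\zeta$. Then (5) and Hölder's inequality give

$$|a_j^Tu|\,\|z\|_1\le\zeta^p\sqrt k\,|E_n\xi_j\psi(X+Y)|\le C\gamma+C\theta\sqrt k\,I,$$

where $I$ is the $L_q(P_n)$ norm of $(|X|+\delta)^{p-2}$.

For $p=1$ we have $I\le1/\delta$. For $p>1$, summing (5) over dyadic intervals gives

$$I^q\le C\sum_{l\ge0,\ 2^l\delta\le1}(2^l\delta)^{(p^2-p-1)/(p-1)}.$$

Thus $I$ is at most $C\delta^{(p^2-p-1)/p}$, $C(\log(2/\delta))^{1/q}$ or $C$, according as $p<\varphi$, $p=\varphi$ or $p>\varphi$. In every case $\sqrt k\,I\le C_{p,\gamma}/\Theta_p(k)$. Choosing first $\gamma$ and then $\theta/\Theta_p(k)$ small enough proves (4). $\square$

## 4. NO LARGE DICTIONARY DOES BETTER

**Theorem 2.** Let $1\le p<\infty$ and $2\le k<m$, and let $A$ have margin $\theta$ at order $k$ for (Opt$_p$).

(a) One has $\theta\le Ck^{-1/\max(p,2)}$.

(b) For $p\le\varphi$, there is $m_0(p,k)$ such that $m\ge m_0(p,k)$ implies $\theta\le C\,\Theta_p(k)$.

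*Proof of (a).* Take $|T|=k+1$. By (3) and Khintchine's inequality,

$$\theta^{-p}\ge E\Big\|\sum_{j\in T}\varepsilon_j\hat a_j\Big\|_p^p\ge c\sum_{l=1}^n\Big(\sum_{j\in T}\hat a_{lj}^2\Big)^{p/2}\ge c(k+1)^{\min(1,p/2)}.\qquad\square$$

The rest of this section proves (b). By enlarging $C$, we may assume that $k$ exceeds any given constant. Fix $k$ and $\theta$, and suppose that dictionaries with arbitrarily many columns have margin $\theta$ at order $k$. It suffices to deduce that $\theta\le C\Theta_p(k)$.

Put $s=\lfloor(k+1)/2\rfloor$ and $K=2s$. Since $\Theta_p(k)\ge c/k$, we may also assume that $\theta>1/(K-1)$.

### 4.1. A symmetric limit

We first extract columns that play symmetric roles. The method comes from Banach space theory, namely spreading models [10] and their link with exchangeability [11]. Besides Ramsey's theorem, we use two classical facts.

- An infinite random sequence all of whose subsequences have the same law is exchangeable [12].
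- For $0<p<2$, a finite even measure $\Gamma$ on the unit sphere is determined by the function $t\mapsto\int|t^Tx|^p\,d\Gamma(x)$ [13, Section 2.4].

**Lemma 4.** There are $K$-column matrices $A^\nu$, with margin $\theta$ at order $K-1$ and column norms tending to 1, and a finite even measure $\Gamma$ on the unit sphere of $\mathbb R^K$, invariant under coordinate permutations, such that

$$\sum_{\text{rows }x\text{ of }A^\nu}H(x)\longrightarrow\int H\,d\Gamma \tag{6}$$

for every continuous $H$ satisfying $H(tx)=|t|^pH(x)$ for real $t$.

*Proof.* Order the columns by non-decreasing norm. To each increasing $l$-tuple of indices associate the function $t\mapsto\|\sum_it_i\hat a_{j_i}\|_p$ on $[-1,1]^l$. These functions are uniformly bounded and Lipschitz, so they form a totally bounded family. To each pair $i<j$ associate also the ratio $\|a_i\|_p/\|a_j\|_p\in[0,1]$.

By Ramsey's theorem, for each $\nu$ there is a subdictionary of $\nu$ columns on which these data vary by at most $1/\nu$, for every $l\le\nu$. Along a diagonal subsequence, $\|\sum t_i\hat a_i\|_p$ converges to a limit $N(t)$ for every finitely supported $t$. This limit is unchanged when the entries of $t$ are moved to other positions in the same order. All the ratios tend to one number $\kappa$. Considering three columns gives $\kappa^2=\kappa$.

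The function $\exp(-\|\sum t_i\hat a_i\|_p^p)$ is the characteristic function of a combination of the rows with independent symmetric $p$-stable coefficients. By Lévy's continuity theorem and Kolmogorov's extension theorem, $\exp(-N^p)$ defines an infinite random sequence. All its subsequences have the same law, so $N$ is invariant under permutations.

Keep the first $K$ normalized columns. For each non-zero row $x$, put mass $\|x\|_2^p/2$ at each of $\pm x/\|x\|_2$. The total mass is at most $K$, so a subsequence converges weakly to an even measure $\Gamma$. Since $\int|t^Tx|^pd\Gamma=N(t)^p$, this measure is invariant under permutations.

If $\kappa=1$, divide the $K$ original columns by the norm of the first to obtain $A^\nu$. They differ from the normalized columns by factors tending to 1, so (6) follows.

It remains to exclude $\kappa=0$. For $\sigma\in\{\pm1\}^K$, take a maximizer $z$ from Lemma 2 and put $t_i=z_i\|a_i\|_p$. By that lemma and (3), $\theta\le\sigma_it_i\le1/\theta$. Comparison with a vector supported on the first coordinate gives

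$$\sum_i\sigma_it_i\,\|a_1\|_p/\|a_i\|_p\ge1.$$

In the limit, the unit ball of $N$ contains a point with $\sigma_1t_1\ge1$ and $\sigma_it_i\ge\theta$ for $i\ge2$. As in Lemma 2, it therefore contains $[-1,1]\times[-\theta,\theta]^{K-1}$. Hence

$$\int E\Big|x_1+\theta\sum_{i\ge2}\varepsilon_ix_i\Big|^pd\Gamma\le1=\int|x_1|^pd\Gamma,$$

and Jensen's inequality is an equality almost everywhere. For $p>1$ this forces $x_2=0$, although $\int|x_2|^pd\Gamma=1$. For $p=1$ it forces $\theta\sum_{i\ge2}|x_i|\le|x_1|$, so that $\theta(K-1)\le1$. Both are contradictions. $\square$

Until the end of Section 4, $\|\cdot\|$ is the norm of $L_p(\Gamma)$, and $|\cdot|_r$ is the $\ell_r$ norm on $\mathbb R^s$. We take $\psi(0)=0$. Put

$$w_i=x_{2i-1}-x_{2i}\quad(1\le i\le s),\qquad W=w_1+\dots+w_{s-1}.$$

The first $s-1$ pairs of columns will form the support, and the last pair will supply a false atom. The function $G$ below plays the role of the residual, and $G-W$ that of the noise.

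**Lemma 5.** Let $G\in L_p(\Gamma)$ be an odd function of $w$ that is symmetric in $w_1,\dots,w_{s-1}$. If $p=1$, assume that $G$ vanishes only where $W=w_s=0$. If

$$\int w_s\psi(G)\,d\Gamma>\int w_1\psi(G)\,d\Gamma, \tag{7}$$

then $\theta\le\|G-W\|/\|G\|$.

*Proof.* Multiplying all the $A^\nu$ by one constant, we may assume that $\|G\|=1$. Suppose that $e=G-W$ has norm less than $\theta$. Let $\sigma=(1,-1,\dots,1,-1,0,0)$, with support $S$, so that $W=\sigma^Tx$.

Exchanging the two coordinates in every pair changes the sign of $G$. Permuting the first $s-1$ pairs preserves $G$. Consequently $\int x_i\psi(G)d\Gamma=\tau\sigma_i$ for all $i\in S$ and some $\tau$. We have $\tau>0$ because $\int W\psi(G)d\Gamma\ge1-\|e\|$. By Hölder's inequality, every $z$ supported in $S$ satisfies

$$\|e+z^Tx\|\ge1+\tau\,\sigma^T(z-\sigma). \tag{8}$$

By (7), for some $\beta>1$ the norm has a negative derivative at $G$ in the direction $\beta W/(s-1)-w_s$. For $p=1$ this uses the assumption on the zeros of $G$. Define $z'$ by

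$$z'^Tx=W+t\big(\beta W/(s-1)-w_s\big).$$

For small $t>0$ we have $\|e+z'^Tx\|<1$ and $g_\sigma(z')=\sigma^T\sigma+\eta$, where $\eta=2t(\beta-1)>0$.

Approximate $e$ by a continuous odd function $\tilde e$ on the sphere, so closely that

$$\|\tilde e\|<\theta,\qquad\|\tilde e+z'^Tx\|<1,\qquad\|\tilde e-e\|<\tau\eta.$$

Extend $\tilde e$ homogeneously with degree one, and let $e^\nu$ be the vector of its values on the rows of $A^\nu$. By (6), for large $\nu$ we have $\|e^\nu\|_p<\theta$, and $z'$ is feasible in (R).

Lemma 1 then supplies feasible vectors $z^\nu$ supported in $S$ with $\sigma^T(z^\nu-\sigma)\ge\eta$. They are bounded, by (3). A limit point $z$ satisfies $\|\tilde e+z^Tx\|\le1$, hence $\|e+z^Tx\|<1+\tau\eta$. This contradicts (8). $\square$

We shall take $G$ homogeneous of degree one in $w$. The image of $\Gamma$ under $w$ is invariant under signed permutations, so integrals can be computed by first averaging over each orbit of this group.

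On an orbit with $|w|_2=1$, let $v_1,\dots,v_s$ be the magnitudes of the coordinates. The pair $(w_s,W)$ is distributed as $(\varepsilon_iv_i,W_i)$, where $i$ is uniform and

$$W_i=\sum_{l\ne i}\varepsilon_lv_l.$$

Put $J=\int|w|_2^p\,d\Gamma$, which is positive by (3). Khintchine's inequality gives $c(1-v_i^2)\le E|W_i|^p\le1$, so

$$cJ\le\|W\|^p\le J. \tag{9}$$

### 4.2. The case $1<p\le\varphi$

On a normalized orbit, let $v_*$ be the smallest number such that the magnitudes at most $v_*$ carry at least half of $\sum v_l^2$. The magnitudes at least $v_*$ then also carry at least half. There are absolute constants $c_0>0$ and $C_0\ge2$ such that

$$c_0y\le P(y\le|W_i|<2y)\le C_0y\quad\text{if }v_i\ge v_*\text{ and }C_0v_i\le y\le1. \tag{10}$$

To see this, consider the terms of $W_i$ with $v_l\le v_*$. Their sum has variance in $[1/4,1]$. By the Berry–Esseen theorem, its distribution function is within $2v_*$ of the Gaussian one with the same variance. The sum of the other terms is independent of it and lies in $[-2,2]$ with probability at least $3/4$. The Gaussian density is bounded above everywhere and bounded below on $[-4,4]$. Conditioning on the other terms gives (10).

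For $0<v\le1$ define

$$h(v)=\begin{cases}v^{(p+1)/p}&p<\varphi,\\ v^p(\log(9/v))^{1-p}&p=\varphi.\end{cases}$$

For each $i$ with $v=v_i\ge v_*$, we construct an even function $f_v\ge0$ such that

$$E\big[\psi(W_i+f_v(W_i))-\psi(W_i-f_v(W_i))\big]\ge20v,\qquad Ef_v(W_i)^p\le Ch(v). \tag{11}$$

Call these two expectations the gain and the cost. We use the inequality

$$\psi(t+f)-\psi(t-f)\ge2(p-1)f(|t|+f)^{p-2}\qquad(f>0).$$

Choose a large constant $B$ and then a small constant $v_0$, both depending only on $p$. Since $p>1$, we can make $v_0$ small enough for (10) to apply in the first two cases below.

- If $v\le v_0$ and $p<\varphi$, put $y=(Bv)^{1/p}$. Let $f_v(t)=y$ for $y\le|t|<2y$, and zero elsewhere. The gain is at least $cy^p=cBv$. The cost is at most $Cy^{p+1}\le Ch(v)$.

- If $v\le v_0$ and $p=\varphi$, consider the $L$ numbers $y=2^{-l}$ in $[v^{1/p},1]$. Here $L$ is of order $\log(9/v)$, and we may assume $L\ge B$. On each set $y\le|t|<2y$, let $f_v(t)=Bvy^{1-p}/L$, which is at most $y$. Let $f_v$ vanish elsewhere. Each set contributes at least $cBv/L$ to the gain and at most $C(Bv/L)^py^{1+p-p^2}$ to the cost. Since $1+p-p^2=0$, summing gives (11).

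- If $v>v_0$, let $f_v$ be a large constant $F$. The gain is at least $cF(2+F)^{p-2}\ge20$. The cost is $F^p\le Ch(v)$.

The function $h$ is increasing and $h(v)/v^2$ is decreasing. Hence $h(v)\le(1+sv^2)h(s^{-1/2})$, and

$$\frac1s\sum_{v_i\ge v_*}h(v_i)\le2h(s^{-1/2})\le C\Theta_p(k)^p.$$

On normalized orbits, set $G=W+\operatorname{sign}(w_s)f_{|w_s|}(W)$ if $|w_s|\ge v_*$, and $G=W$ otherwise. Extend $G$ homogeneously. It has the symmetries required in Lemma 5.

By (11), the orbit average of $w_s\psi(G)$ is at least $\frac1{2s}\sum_{v_i\ge v_*}20v_i^2\ge5/s$. Integration gives

$$\int w_s\psi(G)d\Gamma\ge\frac{5J}s,\qquad\|G-W\|^p\le C\Theta_p(k)^pJ.$$

For large $k$, (9) implies $\|G-W\|\le\|W\|/2$. Therefore

$$\int w_1\psi(G)d\Gamma=\frac1{s-1}\int W\psi(G)d\Gamma\le\frac{\|W\|\,\|G\|^{p-1}}{s-1}\le\frac{4J}s.$$

Thus (7) holds, and Lemma 5 gives $\theta\le C\Theta_p(k)$.

### 4.3. The case $p=1$

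Set $G=w_s$ if $|W|\le5|w_s|$, and $G=W$ otherwise. This function satisfies the assumptions of Lemma 5 on symmetries and zeros, and

$$|G-W|\le6(6|w_s|-|W|)_+.$$

On a normalized orbit, the formula $|t|=\frac2\pi\int_0^\infty(1-\cos t\omega)\,\omega^{-2}d\omega$ gives

$$E(6v_i-|W_i|)_+=E|W_i+6\varepsilon_iv_i|-E|W_i|=\frac2\pi\int_0^\infty(1-\cos6v_i\omega)\prod_{l\ne i}\cos(v_l\omega)\,\frac{d\omega}{\omega^2}.$$

Let $Q=\sum_l\sin^2(v_l\omega)\le\omega^2$. The product is at most $\exp((1-Q)/2)$ in absolute value, and $1-\cos6y\le18\sin^2y$. The sum of the integrands over $i$ is thus at most $C\min(1,\omega^{-2})$. It follows that $\|G-W\|\le CJ/s$. If (7) holds, then (9) and Lemma 5 give $\theta\le C/s$.

To examine (7), let $G'$ be $G$ with $w_1$ and $w_s$ exchanged, and put

$$U=w_2+\dots+w_{s-1},\qquad Y=U+w_1+5w_s,\qquad Y'=U+w_s+5w_1.$$

The numbers $\psi(G)$ and $\psi(G')$ are sub-gradients of the absolute value at $Y$ and $Y'$. By symmetry,

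$$8\int(w_s-w_1)\psi(G)d\Gamma=\int(Y-Y')(\psi(G)-\psi(G'))d\Gamma.$$

The last integrand is non-negative, and it is positive where $Y>0>Y'$.

Consider an orbit with $|w|_1>3|w|_\infty$, and order its magnitudes as $v_1\ge v_2\ge\cdots$. Then $v_3+\dots+v_s>v_1$. Choose $w_s=v_1$ and $w_1=-v_2$. By changing the other signs one at a time from plus to minus, we reach a point with $-v_1-2v_2<U\le-v_1$. At that point,

$$Y>4v_1-3v_2>0,\qquad Y'\le-5v_2<0.$$

Hence (7) holds unless $|w|_1\le3|w|_\infty$ almost everywhere.

In this remaining case, averaging over signs gives

$$\Big\|\sum_{i=1}^sw_i\Big\|\ge\int|w|_\infty d\Gamma\ge\frac s3\|w_1\|.$$

In $A^\nu$, each distance $\Delta_j$ is at most the norm of the difference of the two columns in its pair. That norm tends to $\|w_1\|>0$. By (2), $\theta\|\sum_iw_i\|\le\|w_1\|$, so $\theta\le3/s$. This completes the proof of Theorem 2. $\square$

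## 5. ARBITRARY NORMS

We now allow any norm on the residual, including one designed for the dictionary.

**Theorem 3.** (a) If $m\ge n^{3/2}$, a margin $\theta$ at order $k$ satisfies $\theta\le2\sqrt n/k$, for every dictionary and every norm.

(b) For every $\alpha>1$ there is $c_\alpha>0$ with the following property. If $n<m\le n^\alpha$ and $1\le k\le c_\alpha n/\log m$, some $(n,m)$-dictionary has margin $c_\alpha\min(1,\sqrt n/k)$ at order $k$ for a polyhedral norm.

*Proof of (a).* We use the standard trace bound on the rank, as in [14]. Choose $d_i$ of dual norm one with $d_i^T\hat a_i=1$. The matrix $M=(d_i^T\hat a_j)$ has rank at most $n$, trace $m$, and entries bounded by 1. By (3), any $k+1$ entries of a row have absolute sum at most $1/\theta$. Separating the $k+1$ largest entries of each row gives

$$m^2\le n\|M\|_F^2\le nm\Big(\frac1\theta+\frac m{\theta^2k^2}\Big).$$

Thus $\theta\le\max(2n/m,\sqrt{2n}/k)$. Since $k<n$ by Lemma 1, the claim follows.

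*Proof of (b).* By decreasing $c_\alpha$ we may assume that $n$ is large. For a prime $P>d$, DeVore [15] constructs $P^{d+1}$ Euclidean unit vectors in dimension $P^2$ with mutual coherence at most $d/P$. Take $n/8\le P^2\le n/2$ and $d=\lceil4\alpha\rceil$, and keep $m$ of them as columns. The kernel vectors of this matrix satisfy $\|h\|_\infty\le(d/P)\|h\|_1$.

By [16], there is also a matrix with $\lfloor n/2\rfloor$ rows whose kernel vectors satisfy $\|h\|_2\le C\sqrt{\log m/n}\,\|h\|_1$, with $C$ absolute.

Choose $A$ of rank $n$ with kernel contained in both kernels. Put $\mu=8d/P$ and

$$\|r\|=\min\{\|w\|_\infty+\mu\|w\|_1:Aw=r\},\qquad\theta=\frac1{7(1+\mu k)}.$$

Fix $\sigma$ with support $S$ of size $s$, where $1\le s\le k$, and let $\beta=\mu s/(1+\mu s)$. For small $c_\alpha$, every $h\in\ker A$ satisfies

$$\|h\|_\infty\le\frac\mu8\|h\|_1,\qquad\|h_S\|_1\le\frac{\min(1,\mu s)}8\|h\|_1\le\frac\beta4\|h\|_1. \tag{12}$$

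The feasible points of (R) are the vectors $z=w-y$ with $Ay=e$ and $\|w\|_\infty+\mu\|w\|_1\le1$. The last inequality implies $\|w_S\|_1\le\beta/\mu-\beta\|w_{S^c}\|_1$. With $F(y)=\sigma^Ty+\beta\|y_{S^c}\|_1$, we obtain

$$g_\sigma(z)\le\beta/\mu-F(y)-(1-\beta)\|z_{S^c}\|_1. \tag{13}$$

Write $e=Ay^0$ with $\|y^0\|_\infty+\mu\|y^0\|_1\le\theta$. By (12), for $h\in\ker A$,

$$F(y^0+h)-F(y^0)\ge\beta\|h\|_1/2-2\beta\theta/\mu.$$

Hence $F$ has a minimizer $y^*=y^0+h$ on $\{Ay=e\}$, with $\|h\|_1\le4\theta/\mu$. In particular, $\|y^*\|_\infty\le2\theta$ and $\mu\|y^*\|_1\le5\theta$.

Take $w=y^*$ outside $S$ and $w=t\sigma$ on $S$, where

$$t=\frac{1-\mu\|y^*_{S^c}\|_1}{1+\mu s}\ge2\theta.$$

Then $z=w-y^*$ is feasible and has value $\beta/\mu-F(y^*)$. By (13) it is a maximizer, and every maximizer vanishes outside $S$. Lemma 1 gives the margin $\theta$, which has the announced order. $\square$

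## 6. AN ILLUSTRATIVE EXAMPLE

Take $A=I$ and $1<p<\infty$. The noiseless certificate of [1] vanishes outside the support, so that condition could not be better satisfied.

With noise and $|S|=k$, the solution of (R) restricted to $S$ has a residual of constant magnitude $t$ on $S$, where $kt^p=1-\|e_{S^c}\|_p^p$. Recovery holds if $|e_j|<t$ outside $S$. Every $\theta<(k+1)^{-1/p}$ is therefore a margin, and by (3) no margin exceeds $(k+1)^{-1/p}$.

For $p\ge2$, the identity thus has the best possible order. For $p=3/2$, its margin has order $k^{-2/3}$, while the redundant dictionaries of Theorem 1 attain $k^{-5/9}$. Theorem 2 shows that sufficiently large dictionaries cannot improve on $k^{-5/9}$. In particular, they cannot reach the least squares rate $k^{-1/2}$.

## 7. CONCLUSIONS AND PERSPECTIVES

For finite $p$, we have determined how far the noiseless analysis of (Opt$_p$) can be extended to worst-case noise, uniformly over $k$-sparse vectors, in large dictionaries. With each criterion measuring the noise in its own norm, the order $k^{-1/2}$ is the largest available. It is reached exactly for $\varphi<p\le2$.

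For $p\le\varphi$, the threshold $m_0(p,k)$ comes from Ramsey's theorem and compactness. Below it we prove only the bound $Ck^{-1/2}$, and we do not know whether a polynomial threshold suffices. We have not tried to minimize the number of rows in Theorem 1. The case $p=\infty$ is covered only by the general bounds of Lemma 2 and Theorem 3(a).
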